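# Quasi-Uniform Orbits for Koopman Estimation over Unknown Submanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the consecutive states of one motion can form an optimal set of kernel centers on the $k$-dimensional manifold that supports it. We answer the question for transitive Anosov maps and flows. If a map preserves a smooth volume, there is one orbit whose first $M$ states have fill distance and separation of order $M^{-1/k}$ for every $M$. If it preserves no smooth volume, the best fill distance of any orbit has exact order $(\log M/M)^{1/k}$, and every orbit has separation at most $M^{-1/k-\epsilon}$. We derive the corresponding best rates for kernel approximations of the Koopman operator. In particular, an invariant smooth volume exists exactly when some orbit attains the optimal error, and exactly when some orbit attains the optimal condition number.

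## 1 Introduction

Kernel estimates are accurate when the samples leave no large holes, and they are numerically stable when no two samples are too close. Powell et al. [1] study such estimates for the system

$$x_{i+1}=f(x_i),\qquad y_{i+1}=G(x_{i+1}),\tag{1}$$

whose motion is confined to an unknown compact $k$-dimensional submanifold $Q\subset\mathbb R^d$. They bound the error of a data-dependent Koopman operator $U_f^M$ by a power of the fill distance of the samples. To control conditioning, their Algorithm 1 discards each sample that falls within a distance $\eta$ of one already kept.

A freely chosen set of $M$ points can have fill distance and separation both of the optimal order $M^{-1/k}$. It is then called *quasi-uniform*. In Equation (1), however, the first sample determines all the others. This suggests the following question.

> *Can the initial state be chosen so that the first $M$ samples are quasi-uniform for every $M$, and nothing has to be discarded?*

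We answer it for uniformly hyperbolic motions. The next two examples belong to this class.

**Example 1.** On the torus $\mathbb R^2/\mathbb Z^2$ of two joint angles, let

$$f_1(a,b)=(2a+b+\varepsilon\sin2\pi a,\ a+b+\varepsilon\sin2\pi a),$$
$$f_2(a,b)=(2a+b+\varepsilon\sin2\pi a,\ a+b).$$

For small $\varepsilon\ne0$ these are topologically conjugate, transitive Anosov maps. The answer turns out to be yes for $f_1$ and no for $f_2$.

**Example 2.** The triple linkage is a system of rigid rods connected by ideal joints. For suitable lengths and masses, its free motion on a three-dimensional energy surface is an Anosov flow [2].

### 1.1 Related Research

The relevant work concerns kernel error bounds and the rate at which orbits fill a space. We review each in turn.

#### 1.1.1 Kernel Approximations

Fill distance bounds on submanifolds are due to Fuselier and Wright [3]. They are applied to Koopman operators in [1], and bounds for kernel extended dynamic mode decomposition on domains appear in [4]. Separation bounds for kernel matrices can be found in [5]. All these estimates take the geometry of the samples as given.

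#### 1.1.2 Dense and Separated Orbits

Quasi-uniform orbits are known for translations of tori, where they correspond to badly approximable frequencies [6]. For chaotic systems, Jurga and Todd [7] study the covering time of typical orbits. In symbolic settings, infinite de Bruijn sequences [8] contain all words as early as possible, and they have been used to drive the chaos game [9]. They rely on equal weights for words of equal length, and they do not separate points on opposite sides of a partition boundary.

Two results are closest to ours. Basmajian, Parlier and Souto [10] construct $r$-dense closed geodesics in the unit tangent bundle of a hyperbolic surface. Their length is $O(r^{-2}\log(1/r))$, and no separation is asserted. Gouëzel and Lefeuvre [11, Lemma 3.4] construct closed orbits of transitive Anosov flows that are $r^{\beta_d}$-dense and $r^{\beta_s}$-separated, with unspecified exponents. Both results treat one scale at a time. To our knowledge, no earlier result gives a bounded ratio of fill distance to separation in this setting, or identifies the obstruction to it.

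Our construction uses Lax's approximation of volume-preserving maps by permutations [12], Alpern's method of merging cycles [13], and the Lovász local lemma [14]. The lower bound quantifies a theorem of Gurevich and Oseledets [15]: for a transitive Anosov map with no invariant volume, volume is dissipative.

### 1.2 Overview of New Results

Let $f$ be a transitive Anosov diffeomorphism, and let the native space on $Q$ be $W^{\nu+k/2,2}(Q)$. Theorems 4 and 5 give the following orders for the first $M$ states of an orbit.

| | Invariant smooth volume (one orbit, all $M$) | No invariant smooth volume |
|---|---|---|
| Fill distance | $M^{-1/k}$ | $(\log M/M)^{1/k}$ for the best orbit |
| Separation | $M^{-1/k}$ | at most $M^{-1/k-\epsilon}$ for every orbit |
| Uniform Koopman error | $M^{-\nu/k}$ | $(\log M/M)^{\nu/k}$ for the best orbit |
| Condition number | $M^{1+2\nu/k}$ | at least $M^{1+2\nu/k+\epsilon}$ for every orbit |

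There are three contributions.

*(1) Quasi-Uniform Orbits.* Theorem 2 constructs a single trajectory that is optimally dense and optimally separated at all scales. The main difficulty is separation. We obtain it by reconnecting orbit pieces at random, so that no two of them travel together for long.

*(2) The Cost of Dissipation.* Theorem 3 shows that, without an invariant volume, no choice of initial state avoids a logarithmic loss in density and a polynomial loss in separation.

*(3) Rates for Koopman Approximations.* Theorem 5 converts these results into error and conditioning bounds. It also shows that, without an invariant volume, the algorithm of [1] must discard almost all samples.

## 2 Background Theory

### 2.1 Symbols and Nomenclature

The manifold $Q$ is compact and connected, with Riemannian distance $d_Q$. Manifolds, maps and flows are $C^\infty$, and a smooth volume is a positive smooth density. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when both inequalities hold. The fill distance and the separation of a sample are

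$$h_{\Xi,Q}=\sup_{q\in Q}d_Q(q,\Xi),\qquad s_\Xi=\tfrac12\min_{i\ne j}d_Q(\xi_i,\xi_j).$$

A set is $r$-dense if its fill distance is at most $r$.

### 2.2 Reproducing Kernel Hilbert Spaces

Let $\mathfrak K$ be a translation-invariant kernel on $\mathbb R^d$ with $\hat{\mathfrak K}(\xi)\asymp(1+|\xi|^2)^{-\nu-d/2}$, where $\nu>0$. Its native space restricted to $Q$ is $\mathcal R=W^{\nu+k/2,2}(Q)$ [3, Theorem 5]. Let $\Pi_M$ be kernel interpolation at $\Xi_M$, and let $\mathbb K_M$ be the kernel matrix. As in [1],

$$U_fG=G\circ f,\qquad U_f^MG=\Pi_M\big((\Pi_MG)\circ f\big).$$

### 2.3 Anosov Flows and Pseudo-Orbits

A flow $S_t$ without fixed points is Anosov if $TQ$ splits invariantly into the flow direction, an exponentially contracted bundle $E^s$, and an exponentially expanded bundle $E^u$. We put

$$\kappa=k-1,\qquad [q]_u=\{S_tq:|t|\le u\}.$$

Fix $\Lambda\ge1$ such that $S_t$ is $e^{\Lambda|t|}$-Lipschitz. Fix $\theta\in(0,1)$ so small that:

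- for $|u|\le\theta$, the map $S_u$ is 2-Lipschitz and $d_Q(q,S_uq)\gtrsim|u|$;
- every arc $[q]_{2\theta}$ lies, with a neighborhood of fixed radius, in one of finitely many flow boxes.

Curves are defined on half-open intervals and may jump. A curve $g$ is a *$\delta$-pseudo-orbit* if $d_Q(g(t+u),S_ug(t))\le\delta$ for $0\le u\le1$. A concatenation of orbit segments is a $\delta$-pseudo-orbit if its jumps in each unit time interval sum to at most $e^{-\Lambda}\delta$. We write $L\ge1$ for the shadowing constant of Theorem 6 in the Appendix.

Times are *1-separated* if they are pairwise at least 1 apart. Let $V(g,r)$ be the largest number of 1-separated times at which $g$ lies in a single ball of radius $r$.

## 3 Problem Formulation

We first solve the sampling problem for flows and then pass to maps. In Sections 3.1–3.3 the flow is Anosov and preserves a smooth volume.

### 3.1 Chains of Orbit Pieces

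Choose finitely many disjoint transversal discs, with compact subsets of their interiors that every orbit meets within a bounded time [16]. The flux of the invariant volume is a smooth density on each disc. Integrating it along one coordinate gives coordinates in which it is Lebesgue measure. Cover the compact subsets by cubes of a fine grid, and rescale.

This gives a cross-section $\Sigma$ made of $B$ disjoint half-open unit cubes of dimension $\kappa$. Its return map $P$ is a bijection that preserves Lebesgue measure. The return times lie in an interval $[t_-,t_+]\subset(0,\infty)$. Put $K=\lceil t_+/t_-\rceil$.

We choose four parameters in this order: a power of two $A$, an integer $N$, an integer $m$, and a negative power of two $h$. Each of $A,N,m,1/h$ is large in terms of those before it. In this section and the next, constants never depend on $m$ or $h$.

Divide each cube into *cells* of side $h$ and into *groups* of side $Ah$. A group contains $D=A^\kappa$ cells. List the cells of each cube so that consecutive cells share a face.

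The matrix $h^{-\kappa}|v\cap P^{-N}v'|$, indexed by cells, is doubly stochastic. By Hall's theorem, there are a permutation $\sigma$ of the cells and points $z_v\in v$ with $P^Nz_v\in\sigma v$. The *piece* of $v$ is the orbit segment from $z_v$ to $P^Nz_v$. Its duration lies in $[\tau,K\tau]$, where $\tau=Nt_->\max\{1,t_+\}$.

Draw an *edge* $v\to v'$ when $v'$ is within two places, in its list, of a cell in the group of $\sigma v$. In-degrees and out-degrees are at most $5D$. A *word* of length $n$ is a path $w=(v_0,\dots,v_n)$ along edges. Its curve $g_w$ is the concatenation of its $n+1$ pieces, starting at time zero.

There is a constant $c_1\ge1$, depending only on the flow and $\Sigma$, with two properties. The jump along any edge is at most $c_1Ah$. The union of all pieces is $c_1h$-dense, because every point is reached from $\Sigma$ within time $t_+<\tau$. Set

$$\delta=8Be^\Lambda c_1Ah.$$

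Every $g_w$ is a $\delta$-pseudo-orbit. By transversality, for small $r\ge h$,

$$\#\{v: z_v\text{ is within }r\text{ of a given orbit arc of duration }t\}\lesssim(1+t)(r/h)^\kappa.\tag{2}$$

A word $w$ *follows* a curve $g$ from time $t$ if, for every $u$ in the domain of $g_w$, the point $g(t+u)$ is defined and

$$d_Q\big(g_w(u),[g(t+u)]_{2\theta}\big)\le9L\delta.$$

**Lemma 1.** *There is a constant $C_1$, depending only on $\kappa$, with the following property. Given $A$, put $b=C_1/A$, and take $N$ large and then $h$ small. For every curve $g$ and time $t$, at most $C(bD)^m$ words of length $m$ follow $g$ from time $t$.*

**Proof.** By Equation (2), there are boundedly many choices of $v_0$. Suppose $v_0,\dots,v_i$ are given. They determine the time at which the next piece starts. Hence $S_{\tau/2}z_{v_{i+1}}$ must lie within $9L\delta$ of one specified arc $[q]_{2\theta}$.

Let $z,z'$ be the starting points of two candidates for this piece. They lie in one box of side $(A+4)h$ in $\Sigma$. Let $\pi$ be the projection along the flow in a flow box around the arc. Then

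$$|\pi S_{\tau/2}z-\pi S_{\tau/2}z'|\le C\delta,$$

with $C$ independent of $\tau$. For small $h$, Taylor's formula gives

$$|D\pi\,DS_{\tau/2}(z'-z)|\le(C+1)\delta.$$

The kernel of $D\pi$ is the flow direction, so the $E^u$-component of $DS_{\tau/2}(z'-z)$ is $O(\delta)$. The $E^u$-component of $z'-z$ is therefore $O(e^{-\lambda\tau/2}\delta)$, where $\lambda>0$ is an expansion rate. These constants are independent of $\tau$.

The projection $T_z\Sigma\to E^u_z$ is uniformly surjective. For large $\tau$, it follows that $z'-z$ is within $h$ of the kernel of this projection, which is a proper subspace. Thus all candidates start within $h$ of one affine hyperplane. At most $C_1A^{\kappa-1}=bD$ cells of the box meet this slab. Multiplying over the $m$ steps proves the lemma. ∎

We now fix $A$ so that

$$(25e)^{8K}\,b\le\tfrac12,\tag{3}$$

and we fix $N$ as in Lemma 1.

### 3.2 Sampling at One Scale

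Put

$$n=4Km,\qquad W=(2B+1)(n+2)K\tau,$$

so that $W\asymp m$. Two curves $g,g'$ *run together* from times $t,t'$ if, for every $0\le u<W$, each of the points $g(t+u)$ and $g'(t'+u)$ is within $7L\delta$ of the arc $[\,\cdot\,]_\theta$ through the other.

**Theorem 1.** *Let $m$ be large and then $h$ small. Let $\gamma$ be an orbit segment, possibly of duration zero, with $V(\gamma,9L\delta)\le m^2$. There is a curve $g$ such that:*

1. *$\gamma$ followed by $g$ is a $\delta$-pseudo-orbit;*
2. *$g$ is $\delta$-dense and has duration $\asymp h^{-\kappa}$;*
3. *$V(g,11L\delta)\le C_2$, where $C_2$ is independent of $m$, $h$ and $\gamma$;*
4. *$g$ does not run together with $\gamma$, or with itself from two times at least $W$ apart.*

**Proof.** *Step 1: Random reconnection.* Let $\rho$ permute each group uniformly at random, independently for different groups. Call an edge $v\to v'$ *open* if $v'$ is within two places of $\rho\sigma v$.

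For $r\le D$ we have $D!/(D-r)!\ge(D!)^{r/D}\ge(D/e)^r$. Each open edge leaves at most five values for $\rho\sigma v$. Hence any $r$ edges with distinct sources are all open with probability at most

$$(5e/D)^r.\tag{4}$$

We define two types of bad events.

- **Type I.** Take two words of length $n$ whose $2n+2$ cells are all distinct. Suppose each has a subword of length $m$ that follows the curve of the other from a time in $\theta\mathbb Z$. The event is that all $2n$ edges are open.
- **Type II.** Take a word of length $m$, with distinct cells, that follows $\gamma$ from a time in $\theta\mathbb Z$. The event is that all $m$ edges are open.

Fix a group. We bound the total probability of the bad events that involve its permutation. Such an event contains an edge whose source $v_i$ has $\sigma v_i$ in the group.

For Type I, there are at most $nD(5D)^n$ choices of a word containing such an edge. For the other word, there are $O(m)$ positions of the subword and $O(m)$ starting times. Lemma 1 gives $O((bD)^m)$ subwords, and each has at most $(5D)^{n-m}$ extensions. By Equations (3) and (4), the total probability is at most

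$$Cm^3(25e)^{2n}b^m\le Cm^32^{-m}.$$

For Type II, there are at most $mD$ choices of $i$ and $v_i$. The starting time must be within $O(m)$ of an end of $\gamma$, or of a time when $\gamma$ is within $9L\delta$ of $z_{v_i}$. Since $V(\gamma,9L\delta)\le m^2$, there are $O(m^3)$ possible starting times in $\theta\mathbb Z$. By Lemma 1, the total probability is at most

$$Cm^4(5eb)^m\le Cm^42^{-m}.$$

Each bad event involves at most $2n$ groups. For large $m$ we have $2n\cdot Cm^42^{-m}\le1/4$. Theorem 8 therefore gives a permutation $\rho$ for which no bad event occurs.

*Step 2: Merging cycles.* Start with the permutation $\rho\sigma$. In each list, examine the pairs of places $\{1,2\},\{3,4\},\dots$, and then the pairs $\{2,3\},\{4,5\},\dots$. Whenever the two cells lie in different cycles of the current permutation, compose on the left with their transposition. This merges those two cycles.

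The result is $\omega\rho\sigma$, where $\omega$ moves each cell by at most two places. Thus every edge $v\to\omega\rho\sigma v$ is open. Each cube now lies in a single cycle, so there are at most $B$ cycles.

These cycles define closed chains of pieces whose union is $c_1h$-dense. Since $Q$ is connected, the chains can be ordered so that each after the first comes within $3c_1h$ of an earlier one. Splice them in this order: jump to the new chain, go around it once, and jump back. Finally, cut the resulting closed curve within $3c_1h$ of the end of $\gamma$. All cuts are made at distinct interior points of pieces. Call the resulting curve $g$.

The curve $g$ traverses every piece exactly once. It consists of at most $2B$ arcs of the chains, and each arc has at most one jump in a unit time interval. The jumps of $\gamma$ followed by $g$ therefore sum to at most $8Bc_1Ah$ in any such interval. This proves (1), and (2) is immediate.

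A piece that meets the ball of radius $11L\delta$ about $q$ starts within $11Le^{\Lambda K\tau}\delta$ of $[q]_{K\tau}$. By Equation (2), there are boundedly many such pieces. This proves (3).

*Step 3: Excluding long runs.* Suppose $g$ runs together with itself from times at least $W$ apart. The two time windows are disjoint and contain at most $2B$ splices in total. Hence there is a subrun of duration $(n+2)K\tau$ with no splice in either window.

The first $n+1$ complete pieces in the two shorter windows form words $w,w'$. Their edges are open, and their cells are all distinct. Measured from the start of the subrun, both words cover the time interval $[K\tau,(n+1)\tau)$. This interval has length at least $(m+2)K\tau$, so it contains $m+1$ complete pieces of each word.

These subwords satisfy the following condition with $7L\delta$ and $\theta$ in place of $9L\delta$ and $2\theta$: each follows the curve of the other word. Rounding the starting time down to $\theta\mathbb Z$ enlarges the arc from $[\,\cdot\,]_\theta$ to $[\,\cdot\,]_{2\theta}$ and adds at most $2\delta$ to the distance. So each subword follows the other curve from a time in $\theta\mathbb Z$. This is a Type I event, which is impossible.

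In the same way, a run with $\gamma$ gives a Type II event. This proves (4). ∎

### 3.3 Sampling at All Scales

**Theorem 2.** *Suppose the Anosov flow preserves a smooth volume. There are $x\in Q$ and $c\in(0,1)$ such that, for every $T\ge1$, the set $\{S_tx:cT\le t\le T\}$ has fill distance $\lesssim T^{-1/\kappa}$, and*

$$d_Q(S_tx,S_{t'}x)\gtrsim\min\{|t-t'|,\,T^{-1/\kappa}\}\qquad(0\le t,t'\le T).\tag{5}$$

*In particular, the samples $S_{t_i}x$ with $t_i=i^{1-1/k}$, $1\le i\le M$, are quasi-uniform for all $M\ge2$.*

**Proof.** Fix $m$ large and then $h_1$ small. Put $h_j=2^{1-j}h_1$, and let $\delta_j$ be the corresponding value of $\delta$. Start with any point $x_0$ and with $T_0=0$.

At stage $j$, let $\gamma_{j-1}$ be the orbit of $x_{j-1}$ over $[0,T_{j-1})$. Apply Theorem 1 at scale $h_j$ to obtain a curve $g_j$ of duration $\ell_j$. Its hypothesis on $V$ is verified below. Let $p_j$ be $\gamma_{j-1}$ followed by $g_j$. Theorem 6 gives a shadowing point $x_j$ and a time change $\alpha_j$. Set $T_j=\alpha_j(T_{j-1}+\ell_j)$.

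For $l\ge j$, let $\beta_j^l=\alpha_l\circ\dots\circ\alpha_j$. Summing the shadowing errors gives

$$d_Q\big(p_j(t),S_{\beta_j^l(t)}x_l\big)\le2L\delta_j,\qquad\left|\frac{\beta_j^l(t)-\beta_j^l(t')}{t-t'}-1\right|\le4L\delta_j.\tag{6}$$

If all stages can be carried out, then $x_l$ and $\beta_j^l$ converge as $l\to\infty$, and Equation (6) also holds for $l=\infty$.

The intervals

$$I_j^l=\beta_j^l\big([T_{j-1},T_{j-1}+\ell_j)\big),\qquad j\le l,$$

are consecutive and have lengths $\asymp h_j^{-\kappa}$. We call them *blocks*. We take $h_1$ so small that all blocks are longer than $10W$, and that $8L\delta_1W\le\theta$.

*Separation.* We claim that there is a constant $C_3$, independent of $m$, with the following property. Put $\epsilon_m=e^{-C_3m}$. Then

$$d_Q(S_tx_l,S_{t'}x_l)\ge\epsilon_mh_j\qquad\text{if }j<l\le\infty,\quad t'\in I_j^l,\quad0\le t\le t'-\theta.\tag{7}$$

Suppose this fails, and let $\Delta=t'-t$. If $\Delta<2W$, replace $t'$ by $t+\lceil2W/\Delta\rceil\Delta$. By the triangle inequality along the orbit, the distance grows by a factor of at most $(1+2W/\theta)e^{2\Lambda W}$.

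Next advance both times by $0$, $2W$ or $4W$. For one of these choices, each of the windows $[t,t+2W)$ and $[t',t'+2W)$ lies within a single block, since each window excludes at most one choice. The second window lies in $I_i^l$ with $i\in\{j,j+1\}$. The first lies in that block or before it.

Since $W\asymp m$, we can choose $C_3$ so that

$$d_Q(S_{t+u}x_l,S_{t'+u}x_l)\le(1+2W/\theta)e^{8\Lambda W}\epsilon_mh_j\le h_i\qquad(0\le u\le2W).$$

Write $\beta=\beta_i^l$, $t_1=\beta^{-1}(t)$ and $t_2=\beta^{-1}(t')$. Then $t_2-t_1\ge W$. For $0\le u<W$, the numbers

$$u_1=\beta(t_1+u)-t,\qquad u_2=\beta(t_2+u)-t'$$

lie in $[0,2W)$ and differ by at most $\theta$. Compare, in order, the points

$$p_i(t_1+u),\qquad S_{t+u_1}x_l,\qquad S_{t'+u_1}x_l,\qquad S_{u_1-u_2}\,p_i(t_2+u).$$

The successive distances are at most $2L\delta_i$, $h_i$ and $4L\delta_i$. Their sum is at most $7L\delta_i$. The same estimate holds with the two windows exchanged. Thus $g_i$ runs together with itself or with $\gamma_{i-1}$, contrary to Theorem 1. This proves Equation (7).

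*Continuation of the induction.* Suppose stages $1,\dots,l$ are complete, so that Equation (7) is available for this $l$. Consider 1-separated times at which $\gamma_l$ lies in one ball of radius $9L\delta_{l+1}$.

By Equation (7), the blocks with $j<l$ and $\epsilon_mh_j>18L\delta_{l+1}$ contain at most one of these times altogether. There are only $O(m)$ other blocks. By Equation (6), each of them contains at most $2V(g_j,11L\delta_j)\le2C_2$ of the times. Consequently

$$V(\gamma_l,9L\delta_{l+1})\le Cm\le m^2$$

for large $m$, and stage $l+1$ can be carried out.

*The limiting orbit.* Let $x=x_\infty$. From now on, constants may depend on the fixed $m$ and $h_1$. The orbit of $x$ over $I_j^\infty$ is $(1+2L)\delta_j$-dense, and the block lengths grow geometrically. The last block contained in $[0,T]$ therefore gives the asserted fill distance for large $T$. For bounded $T$ the assertion is trivial.

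If $t'\in I_j^\infty$ and $t'\le T$, then $h_j\gtrsim T^{-1/\kappa}$. So Equation (7) gives Equation (5) when $|t-t'|\ge\theta$. For smaller differences, it follows from the choice of $\theta$.

Finally, take $T=M^{1-1/k}$, so that $T^{-1/\kappa}=M^{-1/k}$. All gaps between $t_1,\dots,t_M$ are $\gtrsim M^{-1/k}$, and those in $[cT,T]$ are $\lesssim M^{-1/k}$. The last assertion follows. ∎

### 3.4 Sampling without an Invariant Volume

Write $\Gamma(x,T)=\{S_tx:0\le t\le T\}$.

**Theorem 3.** *Suppose the Anosov flow is transitive and preserves no smooth volume.*

1. *For every $x$ and all large $T$, at least half of $Q$, by volume, is at distance $\gtrsim(\log T/T)^{1/\kappa}$ from $\Gamma(x,T)$.*
2. *For every $n_0$ there is $\epsilon>0$ with the following property. For every $x$ and all large $T$, some ball of radius $T^{-1/\kappa-\epsilon}$ contains $S_tx$ at $n_0$ times in $[0,T]$ that are 1-separated.*
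3. *For some $x$, the fill distance of $\Gamma(x,T)$ is $\lesssim(\log T/T)^{1/\kappa}$ for all $T\ge2$.*

*The constants and thresholds in (1) and (2) do not depend on $x$.*

**Proof.** Let $J_t$ be the Jacobian of $S_t$ with respect to Riemannian volume. Then $\log J_t(q)=\int_0^t\psi(S_uq)\,du$, where $\psi$ is the divergence of the vector field. We first show that, for some $a>0$,

$$\int_QJ_t^{1/2}\lesssim e^{-a|t|}.\tag{8}$$

We use the notation of Theorem 7. Since $\int_QJ_t=\operatorname{vol}Q$, we have $\mathcal P(\varphi)=\mathcal P(\varphi+\psi)=0$. Let $\mu$ be the equilibrium state of $\varphi+\psi/2$, with entropy $H$. Then

$$2\,\mathcal P(\varphi+\psi/2)=\Big(H+\int\varphi\,d\mu\Big)+\Big(H+\int(\varphi+\psi)\,d\mu\Big).$$

Both terms are nonpositive. If both vanished, $\mu$ would be an equilibrium state of both $\varphi$ and $\varphi+\psi$. The integral of $\psi$ over every closed orbit would then vanish, and the flow would preserve a smooth volume. Hence $\mathcal P(\varphi+\psi/2)<0$, which proves Equation (8) for $t>0$. A change of variables shows that the integral is even in $t$.

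For $R\ge1$, let

$$\Omega_R=\{q:J_t(q)\le e^{-1}\text{ for all }|t|\ge R\}.$$

Markov's inequality at integer times, together with the boundedness of $\psi$, gives $\operatorname{vol}(Q\setminus\Omega_R)\lesssim e^{-aR}$.

Let $r$ be small, and put $T_r=\log(1/r)/(2\Lambda)$. If $d_Q(q,q')\le r$ and $|t|\le T_r$, then

$$|\log J_t(q)-\log J_t(q')|\le Cr^{1/2}<1.$$

Call a time $t$ *useful* if $S_tx$ is within $r$ of $\Omega_R$. Two useful times cannot satisfy $R\le t'-t\le T_r$. Otherwise, both factors in the identity

$$J_{t'-t}(S_tx)\,J_{t-t'}(S_{t'}x)=1$$

would be less than one. So the useful times in any interval of length $T_r$ lie in an interval of length $R$.

Let $\mathcal N_r$ be the $r$-neighborhood of $\Gamma(x,T)$. Every point of $\mathcal N_r\cap\Omega_R$ is within $r$ of $S_tx$ for some useful $t$. It follows that

$$\operatorname{vol}\mathcal N_r\le CRr^\kappa\Big(1+\frac{T}{\log(1/r)}\Big)+Ce^{-aR}.\tag{9}$$

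For (1), fix $R$ so that the second term is at most $\frac14\operatorname{vol}Q$. Take $r=c(\log T/T)^{1/\kappa}$. If $c$ is small and $T$ is large, the first term is also at most $\frac14\operatorname{vol}Q$.

For (2), let $\zeta>0$ be small, and take

$$R=\zeta\log T,\qquad\epsilon=\frac{a\zeta}{2\kappa},\qquad r=T^{-1/\kappa-\epsilon}.$$

For large $T$, Equation (9) gives $\operatorname{vol}\mathcal N_r\le C\zeta Tr^\kappa$, with $C$ independent of $\zeta$. On the other hand,

$$\int_{\mathcal N_r}\big|\{t\in[0,T]:d_Q(S_tx,q)\le r\}\big|\,dq\gtrsim Tr^{\kappa+1}.$$

The trajectory therefore spends time $\gtrsim r/\zeta$ in some ball of radius $r$. Each unit time interval contributes $O(r)$. Hence there are $\gtrsim1/\zeta$ visits at 1-separated times, and we choose $\zeta$ small in terms of $n_0$.

Part (3) uses the gluing method of [10, 11]. For each $j\ge1$, choose $O(2^{j\kappa})$ points $z$ whose arcs $[z]_1$ together are $2^{-j}$-dense. List the longer segments $[z]_{Cj}$ in order of increasing $j$. By transitivity, consecutive segments can be joined, up to a fixed small error, by orbit segments of bounded duration.

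For large $C$, the exponential estimate in Theorem 6 gives an orbit that passes within $2^{-j}$ of every point of each arc $[z]_1$ of level $j$. Level $j$ is completed by time $O(j2^{j\kappa})$. This proves (3). ∎

The same dichotomy holds for the closed orbits considered in [11]. Call a closed orbit *$r$-separated* if any two of its points whose times differ by at least $\theta$, modulo the period, are at least $r$ apart.

**Corollary 1.** *A transitive Anosov flow preserves a smooth volume if and only if, for some $c>0$ and arbitrarily small $r$, it has a closed orbit that is $r$-dense and $cr$-separated.*

**Proof.** Such an orbit has period $\lesssim r^{-\kappa}$, by packing. Theorem 3(1) excludes this for small $r$ when there is no invariant smooth volume.

Conversely, take $x$ and $c$ from Theorem 2, and put $r=T^{-1/\kappa}$ with $T$ large. Choose $T'\in[cT,T]$ with $d_Q(S_{T'}x,x)\lesssim r$, and close this segment by Theorem 6. The closed orbit is $O(r)$-dense. At times at least $u_0$ from both ends, it is within $Cre^{-\lambda u_0}$ of the segment.

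For a large fixed $u_0$, Equation (5) shows that this middle part is still separated at a scale $\gtrsim r$. Any two points of the closed orbit can be moved into the middle part by flowing for time $0$, $3u_0$ or $6u_0$. This changes their distance by a bounded factor. Rescaling $r$ finishes the proof. ∎

### 3.5 Data-Driven Approximations

We return to Equation (1). Let $f$ be a transitive Anosov diffeomorphism of $Q$, and let

$$\Xi_M=\{x,f(x),\dots,f^{M-1}(x)\}.$$

**Theorem 4.**

1. *If $f$ preserves a smooth volume, there is $x$ such that $h_{\Xi_M,Q}\asymp s_{\Xi_M}\asymp M^{-1/k}$ for all $M\ge2$.*
2. *Otherwise, there is $\epsilon>0$ such that, for every $x$ and all large $M$,*
$$h_{\Xi_M,Q}\gtrsim(\log M/M)^{1/k},\qquad s_{\Xi_M}\le M^{-1/k-\epsilon}.$$
*Some $x$ attains this order of fill distance for all $M\ge2$.*

**Proof.** The suspension of $f$ with roof 1 is a transitive Anosov flow on a manifold of dimension $k+1$. For this flow the exponent $\kappa$ equals $k$. It preserves a smooth volume exactly when $f$ does.

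The states of $f$ are the crossings of the cross-section $Q$. Flowing to this section takes bounded time and changes transverse distances by bounded factors. So the fill distances of trajectories and of their crossings are comparable, up to a bounded change in $M$. Likewise, 1-separated visits to a small ball give distinct crossings in a ball of comparable radius.

Theorems 2 and 3 now give the stated bounds. The remaining inequalities, $h_{\Xi_M,Q}\gtrsim M^{-1/k}\gtrsim s_{\Xi_M}$, hold for any $M$ points by comparison of volumes. ∎

Define the worst-case error

$$E_M(x)=\sup_{\|G\|_{\mathcal R}\le1}\|U_fG-U_f^MG\|_{C(Q)}.$$

**Theorem 5.**

1. *If $f$ preserves a smooth volume, there is one $x$ such that, for all large $M$,*
$$E_M(x)\asymp M^{-\nu/k},\qquad\operatorname{cond}\mathbb K_M\asymp M^{1+2\nu/k}.$$
*No choice of $M$ centers improves either order. With $\eta$ a small multiple of $M^{-1/k}$, Algorithm 1 of [1] keeps every sample.*
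2. *Otherwise, there is $\epsilon>0$ such that, for every $x$ and all large $M$,*
$$E_M(x)\gtrsim(\log M/M)^{\nu/k},\qquad\operatorname{cond}\mathbb K_M\ge M^{1+2\nu/k+\epsilon}.$$
*The error bound is attained by some $x$. It also bounds from below the worst-case error of any estimator that uses only the values of $G$ along the segment, even if $f$ is known. If the algorithm returns $O(\eta)$-dense centers, it has kept only $O(M/\log M)$ samples.*

**Proof.** Write $h=h_{\Xi_M,Q}$. As in [1, 4], decompose

$$U_fG-U_f^MG=U_f(I-\Pi_M)G+(I-\Pi_M)U_f\Pi_MG.$$

The operator $U_f$ is bounded on $\mathcal R$ and on $C(Q)$, and $\Pi_M$ is an orthogonal projection in $\mathcal R$. Theorem 9 gives $E_M(x)\lesssim h^\nu$ for small $h$.

Conversely, a hole of radius comparable to $h$ supports a bump $G$ of norm one and height $\gtrsim h^\nu$. For this bump, $U_f^MG=0$. Moreover, the functions $G$ and $-G$ have the same values at the samples, so any estimator has error $\gtrsim h^\nu$ for one of them. Theorem 4 now gives all the error statements. Recording one further output only replaces $M$ by $M+1$.

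Next, $\lambda_{\max}(\mathbb K_M)\asymp M$. The upper bound holds because the kernel is bounded. For the lower bound, a fixed fraction of the samples lie in a set on which the kernel is bounded below by a positive constant. Theorem 9 also gives $\lambda_{\min}(\mathbb K_M)\gtrsim s_{\Xi_M}^{2\nu}$.

Let $n_0$ exceed the dimension of the space of polynomials of degree at most $\nu$ in $k$ variables. Suppose $n_0$ samples lie in a ball of small radius $r$. Choose a unit coefficient vector $\mathbf a$, supported on these samples, that annihilates those polynomials in a chart.

The space $\mathcal R$ embeds in the Hölder–Zygmund space of order $\nu$. Thus, on this ball, every function in the unit ball of $\mathcal R$ is within $O(r^\nu)$ of such a polynomial. Hence

$$\lambda_{\min}(\mathbb K_M)\le\mathbf a^T\mathbb K_M\mathbf a=\sup_{\|G\|_{\mathcal R}\le1}\Big|\sum_ia_iG(\xi_i)\Big|^2\lesssim r^{2\nu}.$$

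Any $M$ points contain such a cluster with $r\lesssim M^{-1/k}$. In case (2), Theorem 3(2), applied to the suspension, gives one with $r\lesssim M^{-1/k-\epsilon'}$ for some $\epsilon'>0$. This proves the statements about conditioning.

Finally, Euclidean and intrinsic distances are comparable on $Q$, so nothing is discarded in case (1). In case (2), $O(\eta)$-density forces $\eta\gtrsim(\log M/M)^{1/k}$. An $\eta$-separated set has $O(\eta^{-k})=O(M/\log M)$ points. ∎

## 4 Examples

### 4.1 Example: Two Joint Angles

The map $f_1$ of Example 1 has Jacobian 1. It therefore has an orbit with Koopman error of order $M^{-\nu/2}$ and condition number of order $M^{1+\nu}$.

The map $f_2$ has Jacobian $1+2\pi\varepsilon\ne1$ at its fixed point $0$, so it preserves no smooth volume. Its best error is larger by a factor of order $(\log M)^{\nu/2}$, and every orbit is polynomially worse conditioned. This holds however small $\varepsilon\ne0$ is, with constants that depend on $\varepsilon$.

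### 4.2 Example: The Triple Linkage

The flow of Example 2 preserves the Liouville volume, and $k=3$. By Theorem 2, the linkage has a motion that comes within $O(T^{-1/2})$ of every state of its energy surface by time $T$. Distinct passes of this motion stay $\gtrsim T^{-1/2}$ apart. Its states at the times $i^{2/3}$ form a quasi-uniform sequence of kernel centers.

## 5 Conclusion

For transitive Anosov systems, one orbit can supply optimal kernel centers at every scale exactly when a smooth volume is invariant. Otherwise, every orbit loses a logarithmic factor in fill distance and a power of $M$ in separation.

The negative results hold for all initial states. The positive results are existence statements: the construction uses the dynamics, and its constants are large. We have not treated nonuniformly hyperbolic motions. We have also not decided when an Anosov flow sampled with a constant time step has a quasi-uniform orbit.

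## Appendix

The proofs use the following known results.

**Theorem 6** (shadowing; [11, Theorem 3.1], [17, Theorem 1.5.1]). *For an Anosov flow there are $\epsilon_0,\lambda,C>0$ with the following property. Let $\gamma_i$ be a finite or infinite sequence of orbit segments of durations $T_i>1$, each ending within $\epsilon<\epsilon_0$ of the start of the next. Then there are a point $x$ and times $\tau_i$ with $|\tau_{i+1}-\tau_i-T_i|\le C\epsilon$ and*

$$d_Q(S_{\tau_i+t}x,\gamma_i(t))\le C\epsilon\,e^{-\lambda\min\{t,T_i-t\}}\qquad(0\le t\le T_i).$$

*A periodic sequence gives a periodic orbit. Also, there is $L\ge1$ such that, for small $\delta$, every $\delta$-pseudo-orbit $g$ starting at time zero admits a point $x$ and a time change $\alpha$, with $\alpha(0)=0$, such that*

$$d_Q(g(t),S_{\alpha(t)}x)\le L\delta,\qquad|\alpha(t)-\alpha(t')-(t-t')|\le L\delta|t-t'|.$$

**Theorem 7** ([18, 19, 20]). *For a transitive Anosov flow, let $\varphi=-\frac d{dt}\big|_{t=0}\log|\det DS_t|_{E^u}|$. Let $\mathcal P(\psi)$ be the pressure, the supremum over invariant probability measures $\mu$ of the entropy plus $\int\psi\,d\mu$. Every Hölder function has a unique maximizing measure, its equilibrium state. Moreover:*

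1. *By the Bowen–Ruelle volume lemma, for Hölder $\psi$,*
$$\lim_{t\to\infty}\frac1t\log\int_Q\exp\Big(\int_0^t\psi(S_uq)\,du\Big)dq=\mathcal P(\varphi+\psi).$$
2. *Two Hölder functions with zero pressure and the same equilibrium state have equal integrals over every closed orbit.*
3. *If the divergence has zero integral over every closed orbit, the flow preserves a smooth volume.*

**Theorem 8** (local lemma; [14, Chapter 5]). *Consider finitely many events determined by independent random variables. Suppose that, for each event, the events sharing a variable with it, itself included, have total probability at most $1/4$. Then with positive probability none of the events occurs.*

**Theorem 9** ([3, Lemma 10], [5, Theorem 12.3]). *If $h_{\Xi,Q}$ is small and $G\in\mathcal R$ vanishes on $\Xi$, then $\|G\|_{C(Q)}\lesssim h_{\Xi,Q}^\nu\|G\|_{\mathcal R}$. The smallest eigenvalue of the kernel matrix of $\Xi$ is $\gtrsim s_\Xi^{2\nu}$.*
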